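\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\e}{\epsilon}
\newcommand{\vp}{\varphi}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fix}{\mu_{\mathrm{fix}}}
\newcommand{\hid}{\mu_{\mathrm{hid}}}
\newcommand{\tostar}{\stackrel{*}{\longrightarrow}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\Tr}{Tr}

\title[Polynomials in elliptic and deterministic matrices]{Brown measure and limiting spectral distribution of polynomials in elliptic and deterministic matrices}
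\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a polynomial in arbitrary norm-bounded deterministic matrices and in generalised elliptic or Wigner matrices whose entries have bounded joint densities and bounded moments. Suppose it converges in $*$-distribution. Its eigenvalues need not follow the Brown measure of the limit. We prove that, for given symmetry types, the asymptotic difference between the two does not depend on the distributions or correlations of the random entries. It vanishes if and only if it vanishes for one bounded deterministic replacement of the random matrices. Only the part of the Brown measure that no such replacement can move may be missing from the limiting spectrum. This yields conditions on the limit alone under which the Brown measure is the limiting spectral distribution.
\end{abstract}

\maketitle

\section{Introduction}

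Since the work of Voiculescu \cite{voiculescu}, free probability has described the joint $*$-moments of random and deterministic matrices. Adhikari and Bose \cite{AB} carried this out for Gaussian elliptic matrices. They also introduced generalised elliptic matrices, in which the correlation of the $(i,j)$th and $(j,i)$th entries varies with the position. They observed that, for products of elliptic matrices, the Brown measure \cite{brown} of the limit agrees with the limiting spectral distribution (LSD) found in \cite{ORSV}, whereas for other sequences the two differ. The standard example is the nilpotent Jordan block. Its eigenvalues are zero, but it converges to a Haar unitary; see \cite{sniady}.

This leaves a basic question. A polynomial in elliptic and deterministic matrices can contain both kinds of behaviour. When is its LSD the Brown measure, and what can be said when it is not?

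Without deterministic matrices much is now known. The elliptic law is proved in \cite{NO}. Cook, Guionnet and Husson \cite{CGH} treated quadratic polynomials in Ginibre matrices, and Han \cite{han1} treated all degrees. Collins, Kitagawa, Miyagawa, Yuan and Zhong \cite{CKMYZ} settled all polynomials in GUE matrices. Han \cite{han2} extended this to Wigner and i.i.d.\ matrices with bounded densities and $2+\e$ moments. These convergence theorems concern polynomials with scalar coefficients, and the LSD is always the Brown measure. With deterministic matrices, the results we know of concern particular models, chiefly additive noise \cite{sniady, TV, HZ} and $D+BXC$ with $X$ i.i.d.\ and $B,C$ invertible \cite{TV, AFM}. The usual proofs rest on a lower bound for the least singular value. For general deterministic coefficients no such bound is true.

We consider every polynomial in norm-bounded deterministic matrices and in random matrices whose entries have bounded joint densities and moments (Assumption \ref{assu}). We assume that the polynomial converges in $*$-distribution, which is always so along a subsequence. Freeness is not needed.

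Our first result is an invariance principle for the \emph{error} made by the Brown measure. Changing the correlations, variances or means of the random matrices changes the LSD, and it changes the Brown measure. We show that, as long as the symmetry types are kept and the means are bounded in norm, it does not change their difference (Theorem \ref{thm:inv}). Next we give a necessary and sufficient condition. The LSD is the Brown measure exactly when the same is true after some bounded deterministic substitution for the random matrices (Theorem \ref{thm:iff}).

We then locate the error. Call the largest measure lying below the Brown measures of all substitutions the \emph{fixed part}. The rest of the Brown measure is always present in the spectrum (Theorem \ref{thm:fixed}). In particular the LSD is the Brown measure if every monomial contains a random matrix, or if the limit of the leading part has positive Fuglede--Kadison determinant (Corollary \ref{cor}). Finally, for $D+BA^{(1)}\cdots A^{(k)}C$ with non-degenerate elliptic factors and possibly singular $B,C$, we confine the error to an explicit measure computed from the limit of $(B,C,D)$ (Theorem \ref{thm:kalman}).

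The proofs use no least singular value estimate. The main step is deterministic: a gain in the determinant obtained at one substitution can be transferred to any other by a change of rank $o(n)$. Several ingredients have precedents. Improving a pencil by changes of small rank is modelled on algorithms for non-commutative rank \cite{IQS}. Lemma \ref{lem:forms} is a quantitative relative of a lemma of Amitsur \cite{amitsur}. The doubled coefficient algebra in Lemma \ref{lem:model} also appears in \cite{han2}, and subharmonicity in a deformation parameter is used in \cite{CKMYZ}. Lemma \ref{lem:smallball} is an analogue of the Carbery--Wright inequality \cite{CW}. Theorems \ref{thm:fixed} and \ref{thm:kalman} are suggested by the fixed modes \cite{WD} and the Kalman decomposition \cite{kalman} of control theory.

Section \ref{sec:pre} fixes notation and Section \ref{sec:results} contains the statements. Theorems \ref{thm:inv} and \ref{thm:iff} are proved in Section \ref{sec:inv}, Theorem \ref{thm:fixed} in Section \ref{sec:fixed}, and Theorem \ref{thm:kalman} in Section \ref{sec:kalman}.

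\section{Preliminaries}\label{sec:pre}

For a matrix $M$ we write $M^T$ for the transpose, $s_1(M)\ge s_2(M)\ge\cdots$ for the singular values, $\|M\|=s_1(M)$, and $\mu_M$ for the empirical spectral distribution (ESD). A sequence of matrices is \emph{bounded} if the norms are bounded. The letters $c,C$ denote positive constants which do not depend on $n$ and may change from line to line.

Limits lie in a von Neumann algebra with a faithful normal tracial state $\vp$. We write $M_n\tostar x$ for convergence in $*$-distribution with respect to $\frac1n\E\Tr$. For a compactly supported finite measure $\mu$ on $\C$ let $U_\mu(z)=\int\log|z-w|\,d\mu(w)$. The Fuglede--Kadison determinant is $\Delta(x)=\exp\vp(\log|x|)$, and the \emph{Brown measure} $\mu_x$ is the probability measure with $U_{\mu_x}(z)=\log\Delta(x-z)$. For compactly supported positive measures of equal mass, $\nu\prec\mu$ means $U_\nu\le U_\mu$. If this inequality holds almost everywhere, it holds everywhere.

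\begin{fact}[\cite{brown, HS}]\label{ft:brown}
(a) $\Delta$ is multiplicative, and equals $1$ on block triangular matrices with identity diagonal blocks.

(b) If $x_t$ is a polynomial in $t\in\C$ with operator coefficients, then $\log\Delta(x_t)$ is subharmonic or identically $-\infty$. Its mean over $|t|=r$ therefore decreases to $\log\Delta(x_0)$ as $r\downarrow0$.

(c) If a projection $p$ is invariant under $x$, then $\mu_x=\mu_x^{p}+\mu_x^{1-p}$. Here $\mu_x^p$ is the Brown measure of $pxp$ in the corner determined by $p$, scaled to have mass $\vp(p)$.
\end{fact}

The next two facts are classical.

\begin{fact}\label{ft:pot}
If probability measures $\mu_n$ on a fixed compact set converge weakly to $\mu$, then $U_{\mu_n}\to U_\mu$ locally in $L^1$, and hence almost everywhere along a subsequence.
\end{fact}

\begin{fact}[Bernstein's inequality]\label{ft:bern}
A polynomial $f$ in one variable satisfies
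$$|f(t)|\le\max(1,|t|/r)^{\deg f}\max_{|u|=r}|f(u)|\qquad(r>0).$$
\end{fact}

Let $\omega$ be a free ultrafilter on $\N$, and let $L=(L_n)$ be a bounded sequence of $kn\times kn$ matrices. Put
$$\sigma_L=\lim_\omega\frac1n\sum_{i}\delta_{s_i(L_n)},\qquad \ell(L)=\int\log s\,d\sigma_L(s).$$
Thus $\ell(L)/k$ is $\log\Delta$ of the element defined by $L$ in the tracial ultraproduct. It is unaffected by bounded changes of rank $o(n)$. We call $L$ \emph{regular} if $\ell(L)>-\infty$, and then define its \emph{defect} by
$$\df(L)=\ell(L)-\lim_\omega\frac1n\log|\det L_n|\ \in[0,\infty].$$

\section{Main results}\label{sec:results}

Fix signs $\e_1,\ldots,\e_m\in\{1,-1\}$. Let $\cV_n$ be the space of tuples $Y=(Y^{(1)},\ldots,Y^{(m)})$ of complex $n\times n$ matrices with $(Y^{(i)})^T=\e_iY^{(i)}$. The norm and the rank of a tuple are the maxima over its components. A \emph{substitution} is a bounded deterministic sequence $Y_n\in\cV_n$.

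\begin{assumption}\label{assu}
The tuple $X_n\in\cV_n$ is random with real entries. The vectors
$$\xi_{rs}=\sqrt n\,\big(X_n^{(i)}(r,s)\big)_i,\qquad 1\le r\le s\le n,$$
are independent and have mean zero. (For $r=s$ only the indices with $\e_i=1$ are kept.) Their densities, and their moments of each order, are bounded uniformly in $r,s,n$.
\end{assumption}

Let $A_n=(a_{rs})$ be a generalised elliptic matrix: the diagonal entries and the pairs $(a_{rs},a_{sr})$ are independent, real and centred, with uniformly bounded moments of each order. The correlations may depend on $(r,s)$. We call $A_n$ \emph{non-degenerate} if the diagonal entries and the pairs have uniformly bounded densities. The symmetric and skew-symmetric parts of $\bar A_n=A_n/\sqrt n$ then satisfy Assumption \ref{assu}, and a substitution replaces $(\bar A_n,\bar A_n^*)$ by $(Y_n,Y_n^T)$ for an arbitrary bounded $Y_n$. A real Wigner matrix needs one component, and a complex one needs two.

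Under Assumption \ref{assu}, $\limsup\|X_n\|$ is bounded by a constant almost surely, and $\|X_n\|$ has bounded moments (truncate and use \cite{BvH}). By the Efron--Stein inequality, the normalised trace of a word in $X_n$ and bounded deterministic matrices has variance $O(n^{-3/2})$. So convergence in $*$-distribution, whenever it holds, also holds almost surely.

\emph{Throughout, $X_n$ satisfies Assumption \ref{assu}, $D_n$ is a bounded sequence of tuples of deterministic complex matrices, $P$ is a fixed non-commutative polynomial, and}
$$M_n=P(X_n,D_n)\tostar x.$$
Adjoints of deterministic matrices may be included in $D_n$. For independent Gaussian elliptic matrices and convergent $D_n$, the limit $x$ is the same polynomial in free variables \cite[Theorem 2]{AB}. All our statements and proofs apply equally along a subsequence.

\begin{theorem}\label{thm:inv}
Let $X_n'$ also satisfy Assumption \ref{assu}, with the same signs. Let $Y_n$ be a substitution and $t\in\C\setminus\{0\}$, and suppose $M_n'=P(Y_n+tX_n',D_n)\tostar x'$. Then almost surely
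$$\mu_{M_n}-\mu_{M_n'}\longrightarrow\mu_x-\mu_{x'}\quad\text{weakly}.$$
\end{theorem}

Neither ESD is assumed to converge. Call a substitution \emph{convergent, with limit $y$}, if $P(Y_n,D_n)\tostar y$.

\begin{theorem}\label{thm:iff}
The almost sure LSD of $M_n$ exists and equals $\mu_x$ if and only if there is a convergent substitution $Y_n$, with some limit $y$, such that the LSD of $P(Y_n,D_n)$ is $\mu_y$.
\end{theorem}

The \emph{fixed part} $\fix$ is the largest positive measure such that $\fix\le\mu_y$ for the limit $y$ of every convergent substitution. It does not involve $X_n$. Almost every realisation of $X_n$ is a convergent substitution, so $\fix\le\mu_x$.

\begin{theorem}\label{thm:fixed}
Almost surely $\mu_{M_n}-\E\mu_{M_n}\to0$ weakly, and every weak limit point of $\E\mu_{M_n}$ has the form
$$(\mu_x-\fix)+\nu,\qquad\text{where }\nu\ge0\text{ and }\nu\prec\fix.$$
\end{theorem}

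Call a measure \emph{thin} if its non-atomic part is carried by a compact set of zero area with connected complement.

\begin{corollary}\label{cor}
The almost sure LSD of $M_n$ is $\mu_x$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\fix$ is thin. This holds if every monomial of $P$ contains a random matrix, and more generally if $P(0,D_n)$ converges to an element with thin Brown measure, for example a self-adjoint one.
\item[(ii)] $P$ has degree $j\ge1$ in the random matrices, and its part $P_j$ of that degree satisfies $P_j(X_n,D_n)\tostar v$ with $\Delta(v)>0$.
\end{enumerate}
\end{corollary}

Part (i) covers all sums of products $D^{(0)}\bar A^{(1)}D^{(1)}\cdots\bar A^{(k)}D^{(k)}$ with $k\geq 1$, where repetitions and adjoints are allowed. A non-zero polynomial in free semicircular elements has positive determinant (\cite{SS}; see \cite[Lemma 2.9]{CKMYZ}). So for independent Gaussian elliptic matrices, part (ii) applies whenever the leading part has scalar coefficients, whatever deterministic matrices occur in the lower terms.

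For the last result, let $b,c,d$ be operators. Let $p$ be the smallest $d$-invariant projection whose range contains that of $b$. Let $p_0\le p$ be the largest $d$-invariant projection below $p$ with $cp_0=0$. Put
$$\hid=\mu_d^{p_0}+\mu_d^{1-p}.$$
In the language of control theory, $(b,c,d)$ is \emph{controllable and observable} when $p=1$ and $p_0=0$.

\begin{theorem}\label{thm:kalman}
Let $A_n^{(1)},\ldots,A_n^{(k)}$, $k\ge1$, be independent non-degenerate generalised elliptic matrices. Let $B_n,C_n,D_n$ be bounded deterministic matrices with $(B_n,C_n,D_n)\tostar(b,c,d)$, and suppose
$$M_n=D_n+B_n\bar A_n^{(1)}\cdots\bar A_n^{(k)}C_n\tostar x.$$
Then Theorem \ref{thm:fixed} holds with $\hid$ in place of $\fix$. If $\hid$ is thin, and in particular if $(b,c,d)$ is controllable and observable, the almost sure LSD of $M_n$ is $\mu_x$.
\end{theorem}

\begin{remark}
Let $J_n$ be the upper triangular nilpotent Jordan block, and let $E_{rs}$ be the matrix units.

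(I) The measure $\nu$ is not determined by the limit. Take $n=2l$, $B_n=C_n=0\oplus I_l$ and $D_n=(J_l+r^lE_{l1})\oplus0$ with $0\le r\le1$. The limit $(b,c,d)$ does not depend on $r$, and $2\hid$ is uniform on the unit circle. But $2\nu$ is uniform on the circle of radius $r$. We do not determine all the measures $\nu$ that can occur.

(II) Theorem \ref{thm:inv} is false for discrete entries. Take $J_n+E_{n1}(X_n-n^{-1/2})E_{11}$ with $X_n$ a real Wigner matrix. For Gaussian entries the LSD is uniform on the unit circle. For random signs the matrix is nilpotent with probability $1/2$.
\end{remark}

\section{Proofs of Theorem \ref{thm:inv} and Theorem \ref{thm:iff}}\label{sec:inv}

A \emph{pencil} is a sequence of maps
$$L_n(Y)=Q_n+\mathbf Y,\qquad \mathbf Y=\sum_{i=1}^ma_i\otimes Y^{(i)},\qquad Y\in\cV_n,$$
where $a_i\in M_k(\C)$ are fixed and $Q_n\in M_k(\C)\otimes M_n(\C)$ is bounded and deterministic. We often drop the index $n$. The theorems follow from two lemmas, which are proved afterwards.

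\begin{lemma}\label{lem:transfer}
Let $X,Y$ be substitutions such that $L(X)$ and $L(Y)$ are regular. Then there is a substitution $Z$ with $\|Z_n\|\le1$ and $\lim_\omega\rk(Z_n)/n=0$ such that
$$\df L(X+Z)\le\df L(Y).$$
\end{lemma}

\begin{lemma}\label{lem:max}
Let $X_n$ satisfy Assumption \ref{assu}. For every $\eta>0$ there is $\e>0$ such that almost surely, for all large $n$,
$$|\det L_n(X_n+Z)|\le e^{\eta n}|\det L_n(X_n)|$$
for all $Z\in\cV_n$ with $\|Z\|\le1$ and $\rk Z\le\e n$.
\end{lemma}

\begin{proof}[Proofs of Theorems \ref{thm:inv} and \ref{thm:iff}]
Fix $z\in\C$. Elementary block operations turn $(f+gh)\oplus1$ into $\left(\begin{smallmatrix}f&g\\-h&1\end{smallmatrix}\right)$. Repeating this step (Higman's linearisation) gives a pencil with
$$L(Y)=S(Y)\,\big((P(Y,D)-z)\oplus I\big)\,S'(Y),$$
where $S,S'$ are products of elementary block matrices with entries polynomial in $Y$ and $D$. By Fact \ref{ft:brown}(a), $L(Y)$ and $P(Y,D)-z$ have the same determinant and the same $\ell$. So both lemmas apply to $P(\cdot,D)-z$. Define
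$$\delta_\omega(z)=\inf_Y\ \df\big(P(Y,D)-z\big),$$
where $Y$ runs over the substitutions for which the sequence is regular.

By Fubini's theorem, almost every realisation has three properties: $X_n$ is bounded, the $*$-moments of $M_n$ converge to those of $x$, and for almost every $z$ the conclusion of Lemma \ref{lem:max} holds for all rational $\eta$. Fix such a realisation. For almost every $z$ we have $\ell(M-z)=U_{\mu_x}(z)>-\infty$. Lemma \ref{lem:max} says that a perturbation $Z$ as in Lemma \ref{lem:transfer} cannot lower the defect at $X$. Therefore
\begin{equation}\label{eq:key}
\df(M-z)=\delta_\omega(z)\quad\text{for almost every $z$ and all $\omega$}.
\end{equation}

Suppose $\mu_{M_n}\to\lambda$ along a subsequence. By Fact \ref{ft:pot} we may assume that the potentials converge almost everywhere. For any $\omega$ containing the subsequence, \eqref{eq:key} becomes
\begin{equation}\label{eq:pot}
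U_{\mu_x}-U_\lambda=\delta_\omega\ge0\quad\text{almost everywhere}.
\end{equation}

Replacing $P(\cdot,D)$ by $P(Y+t\,\cdot\,,D)$ only reparametrises the substitutions, so it leaves $\delta_\omega$ unchanged. Hence every limit point $(\lambda,\lambda')$ of $(\mu_{M_n},\mu_{M_n'})$ satisfies $U_{\mu_x}-U_\lambda=U_{\mu_{x'}}-U_{\lambda'}$ almost everywhere. Taking Laplacians proves Theorem \ref{thm:inv}.

Let $Y$ be as in Theorem \ref{thm:iff}. After passing to a further subsequence, Fact \ref{ft:pot} gives $\df(P(Y,D)-z)=0$ for almost every $z$. So $\delta_\omega=0$ almost everywhere, and $\lambda=\mu_x$ by \eqref{eq:pot}. For the converse, take $Y_n$ to be a typical realisation of $X_n$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:transfer}}
In this subsection limits and $o(\cdot)$ refer to $\omega$, and ``for large $n$'' means for all $n$ in some member of $\omega$. A matrix $U$ acting on the second tensor factor stands for $1\otimes U$.

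Call a sequence $G_n$ \emph{tight} if $\lim s_{\lceil\e n\rceil}(G_n)$ is finite for all $\e\in(0,1)$, and \emph{null} if all these limits are zero. Both classes are linear spaces. A null sequence is the sum of one of rank $o(n)$ and one of norm $o(1)$.

We need two auxiliary lemmas. The first says that independent bilinear forms can be given arbitrary values on a small subspace.

\begin{lemma}\label{lem:forms}
Let $G_1,\ldots,G_q$ be tight sequences of $n\times n$ matrices, each symmetric or skew-symmetric, which are linearly independent modulo null sequences. There are $c,C$ such that the following holds for large $n$. Let $H\subset\C^n$ have codimension at most $cn$, let $s\le cn$, and let $T_\alpha$ be $s\times s$ matrices of norm at most $1$ with the same symmetry as $G_\alpha$. Then there is an $n\times s$ matrix $V$ with columns in $H$ such that $\|V\|\le C$ and $V^TG_\alpha V=T_\alpha$ for all $\alpha$.
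\end{lemma}

\begin{proof}
Write $G_\lambda=\sum\lambda_\alpha G_\alpha$. There is $c_0>0$ such that, for large $n$,
$$s_{\lceil c_0n\rceil}(G_\lambda)\ge c_0|\lambda|\quad\text{for all }\lambda\in\C^q.$$
Otherwise $G_{\lambda_n}$ would be null for some unit vectors $\lambda_n$, and by tightness so would $G_{\lim\lambda_n}$. By tightness there is also a subspace $H_0$ of codimension at most $c_0n/10$ on which every $G_\alpha$ has norm at most $C$.

Let $H'\subset H_0$ have codimension at most $c_0n/3$ in $\C^n$. The form $u^TG_\lambda v$ has norm at least $c_0|\lambda|$ on $H'\times H'$. Let $\mathcal W$ be the space of $q$-tuples of $2\times2$ matrices with the given symmetries. For an $n\times2$ matrix $V=(u,v)$ put $w(V)=(V^TG_\alpha V)_\alpha\in\mathcal W$. A linear functional of norm one on $\mathcal W$ takes $w(V)$ to
$$u^TG_\lambda v+u^TG_{\lambda'}u+v^TG_{\lambda''}v,$$
where $G_{\lambda'},G_{\lambda''}$ are symmetric and $|\lambda|+|\lambda'|+|\lambda''|$ is bounded below. The three terms can be isolated by setting $u$ or $v$ to zero. So the expression has modulus at least a constant $c_1$ for some $u,v$ in the unit ball of $H'$.

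Call vectors $u,v$ \emph{separated} if $u^*v=0$ and $u^TG_\alpha v=0$ for all $\alpha$. For given $u$ these are $q+1$ linear conditions on $v$. We can therefore choose $V_1,\ldots,V_{\dim\mathcal W}$ successively, each separated from the earlier ones, so that $|w(V_j)|\le C$ and $w(V_j)$ is at distance at least $c_1$ from the span of its predecessors. These vectors form a uniformly well conditioned basis of $\mathcal W$. Since $w(\sum t_jV_j)=\sum t_j^2w(V_j)$ for complex $t_j$, any prescribed bounded value of $w$ is attained at a bounded pair $(u,v)$.

Repeat this construction $qs$ times inside $H\cap H_0$, keeping each new pair separated from the earlier ones. This uses $O(s)$ linear conditions, which is allowed if $c$ is small. We obtain $n\times s$ matrices $U_\beta,U_\beta'$, $1\le\beta\le q$, of norm at most $C$, with
$$U_\beta^TG_\alpha U_\gamma=U_\beta'^{\,T}G_\alpha U_\gamma'=0,\qquad U_\beta^TG_\alpha U_\gamma'=\delta_{\alpha\beta}\delta_{\beta\gamma}I.$$
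Now take $V=\sum_\beta(U_\beta+\frac12U_\beta'T_\beta)$.
\end{proof}

The second lemma replaces a large pencil with scalar coefficients by a small one. Fix finitely many $b_\gamma\in M_d(\C)$ and signs $\eta_\gamma$. A \emph{model of size $s$} is a matrix $\cT=1-\sum b_\gamma\otimes T_\gamma$, where $T_\gamma\in M_s(\C)$ and $T_\gamma^T=\eta_\gamma T_\gamma$. Its \emph{height} is $\max\|T_\gamma\|$.

\begin{lemma}\label{lem:model}
There is $C$, depending only on the $b_\gamma$ and $\eta_\gamma$, with the following property. Let $K\ge2$, let $\cS$ be a model of size $n$ and height at most $K$, and let $\Pi$ be a real orthogonal projection of rank $r$. Then there are a matrix $N$, a model $\cT$ of size $s\le Cr$ and an $n\times s$ matrix $U=\Pi U$ such that
$$\|N-\cS\|\le1/K,\qquad U\cT^{-1}U^T=\Pi N^{-1}\Pi.$$
Moreover $\|N^{-1}\|$, $\|U\|$, $\|\cT^{-1}\|$ and the height of $\cT$ are at most $K^C$.
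\end{lemma}

\begin{proof}
It is enough to prove the lemma with $b_\gamma$ replaced by $b_\gamma\oplus\eta_\gamma b_\gamma^T$, since we can then restrict to the first summand. After this replacement, the unital algebra $\cB$ generated by the $b_\gamma$ has the linear involution $(x\oplus y)^\sharp=y^T\oplus x^T$. It reverses products, and $b_\gamma^\sharp=\eta_\gamma b_\gamma$. Extend it to $\cB\otimes M_n(\C)$ by transposition. Every model is fixed by $\sharp$.

\emph{Choice of $N$.} Let $\mathcal R$ be the radical of $\cB$. The semisimple algebra $\cB/\mathcal R$ with its involution is a direct sum of matrix algebras with the transpose or symplectic involution, and of pairs of matrix algebras exchanged by transposition. In this realisation $\sharp$ commutes with the usual adjoint. Hence the unitary polar factor of an invertible $\sharp$-fixed element $y$ of $(\cB/\mathcal R)\otimes M_n(\C)$ is $\sharp$-fixed, because $y(y^*y)^{-1/2}=(yy^*)^{-1/2}y$. Adding small scalars and passing to a limit, we can write the image of $\cS$ as $uh$, where $h\ge0$ and $u$ is a $\sharp$-fixed unitary.

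A fixed linear section of $\cB\to\cB/\mathcal R$ is bounded uniformly in $n$ after tensoring with $M_n(\C)$. So $u$ has a $\sharp$-fixed lift $\tilde u$ with $\|\tilde u\|\le C$. Put $N=\cS+\tilde u/(CK)$. Its image has an inverse of norm at most $CK$; lift this inverse to $N'$. Then $1-NN'$ lies in $\mathcal R\otimes M_n(\C)$, and is nilpotent of bounded order. A finite geometric series gives $\|N^{-1}\|\le K^C$, and $N^{-1}$ is a $\sharp$-fixed element of $\cB\otimes M_n(\C)$.

\emph{Choice of $\cT$ and $U$.} Let $\mathcal E\subset\cB\otimes M_2(\C)$ consist of all $U\cT^{-1}U^T$, where $\cT$ is an invertible model of any size and $U$ has two rows. Direct sums and complex scaling of $U$ show that $\mathcal E$ is a linear subspace. If $1-\Theta$ is a model, then $\mathcal E$ contains $U(1-t\Theta)^{-1}U^T$ for small $t$, and therefore all $U\Theta^jU^T$.

Given a word $w=b_{\gamma_1}\cdots b_{\gamma_j}$, $j\ge0$, use the basis $e_0,\ldots,e_j$ and take
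$$\Theta=\sum_{l=1}^jb_{\gamma_l}\otimes(E_{l-1,l}+\eta_{\gamma_l}E_{l,l-1}).$$
The $(0,j)$ and $(j,0)$ blocks of $\Theta^j$ are $w$ and $w^\sharp$. Let $U$ have rows $e_0^T,\pm e_j^T$, and subtract the two results. This shows that $w\otimes E_{12}+w^\sharp\otimes E_{21}\in\mathcal E$. Fix a representation $U_w\cT_w^{-1}U_w^T$ of this element for each $w$ in a basis of $\cB$ consisting of words.

Write $\Pi=\iota\iota^T$ with $\iota$ a real $n\times r$ isometry. Since $\iota^TN^{-1}\iota$ is $\sharp$-fixed, it equals $\sum_w(w\otimes R_w+w^\sharp\otimes R_w^T)$ with $\|R_w\|\le K^C$. Take $\cT=\bigoplus_w\cT_w\otimes I_r$, and let $U$ be the row with blocks $\iota\,(R_w,\ I_r)(U_w\otimes I_r)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
After a translation we may assume $X=0$, so that $L(X)=Q$. We may also assume $\df L(Y)<\infty$. Fix a large $K$ and put
$$\theta=K^{-1}+\sigma_Q([0,3/K])+\sigma_{L(Y)}([0,3/K]).$$
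Regularity gives $\theta\log K\to0$ as $K\to\infty$. Below, $n$ is large for the given $K$, and the constants $C$ do not depend on $K$.

\medskip\noindent\textbf{Step 1: regularisation.}
Let $Q+E_1$ be obtained by raising the singular values of $Q$ below $2/K$ to $2/K$. Let $L(Y)+E_1+E_2$ be obtained by raising those of $L(Y)+E_1$ below $1/K$ to $1/K$. Put $E=E_1+E_2$ and $\tilde L=L+E$. Then
$$\rk E\le\theta n,\qquad\|E\|\le3/K,\qquad\|\tilde L(0)^{-1}\|\le K,\qquad\|\tilde L(Y)^{-1}\|\le K.$$
In passing from $L$ to $\tilde L$ at $0$ or at $Y$, a singular value $s$ moves to a point between $\max(1/K,s-3/K)$ and $s+3/K$. The lower bound is at least $s/4$. By dominated convergence,
\begin{equation}\label{eq:reg}
\lim_{K\to\infty}\lim_\omega\frac1n\log\left|\frac{\det\tilde L(0)}{\det\tilde L(Y)}\right|=\ell(Q)-\ell(L(Y)).
\end{equation}

Put $G=-\tilde L(0)^{-1}$ and $W=\tilde L(Y)^{-1}E$. Call a subspace of $\C^n$ \emph{real} if it is closed under complex conjugation. The range of a matrix of rank $r$ in $M_k(\C)\otimes M_n(\C)$ lies in $\C^k\otimes F$ for some real $F$ of dimension at most $2kr$. Choose such a subspace $F_0$ for $W$.

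Suppose each component of $Z\in\cV_n$ agrees on $F_0$ with that of $Y$. Then $\tilde L(Z)W=E$, so $L(Z)=\tilde L(Z)(1-W)$. The same identity holds at $Y$. Since $\tilde L(Z)=\tilde L(0)(1-G\mathbf Z)$, we get the exact formula
\begin{equation}\label{eq:exchange}
\det L(Z)=\det L(Y)\cdot\frac{\det\tilde L(0)}{\det\tilde L(Y)}\cdot\det(1-G\mathbf Z).
\end{equation}
We shall construct such a $Z$ with
\begin{equation}\label{eq:goal}
\rk Z\le C\theta n,\qquad\|Z\|\le K^C,\qquad|\det(1-G\mathbf Z)|\ge K^{-C\theta n}.
\end{equation}

\medskip\noindent\textbf{Step 2: the structure of $G$.}
Let $Q^+$ be the Moore--Penrose inverse of $Q$. It is tight, because $\sigma_Q(\{0\})=0$. Among the symmetric and skew-symmetric parts of its $k^2$ blocks, choose a maximal family $(G_\alpha)$ that is linearly independent modulo null sequences. Then
$$-Q^+=\sum_\alpha g_\alpha\otimes G_\alpha+R+R',\qquad\rk R=o(n),\quad\|R'\|=o(1),$$
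with fixed $g_\alpha\in M_k(\C)$. None of these objects depends on $K$. Also $G+Q^+=G(1-QQ^+-EQ^+)$ has rank at most $2\theta n$.

Choose a real subspace $F$ of dimension at most $C\theta n$ which contains $F_0$ and all $Y^{(i)}F_0$, and such that $\C^k\otimes F$ contains the ranges of $R$ and $G+Q^+$. Use a real orthonormal basis adapted to $F\oplus F^\perp$, and label these summands $0$ and $1$. In operator norm,
\begin{equation}\label{eq:G11}
G_{11}=\sum_\alpha g_\alpha\otimes(G_\alpha)_{11}+o(1).
\end{equation}
Moreover $\|(G_\alpha)_{11}\|\le K$, because $(Q^+)_{11}=-G_{11}$.

\medskip\noindent\textbf{Step 3: a small replacement for $F^\perp$.}
Consider
$$\cL=\begin{pmatrix}1&-G\\-\mathbf Y&1\end{pmatrix}\in M_{2k}(\C)\otimes M_n(\C).$$
As $(1-G\mathbf Y)^{-1}=\tilde L(Y)^{-1}\tilde L(0)$, we have $\|\cL^{-1}\|\le K_1/4$ for a fixed power $K_1\geq K$ of $K$. By \eqref{eq:G11}, $\cL_{11}=\cS+o(1)$, where $\cS$ is a model of height at most $K$ with coefficients $\left(\begin{smallmatrix}0&g_\alpha\\0&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&0\\a_i&0\end{smallmatrix}\right)$.

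Let $F_1\subset F^\perp$ be a real subspace of dimension at most $C\theta n$ such that $\C^{2k}\otimes F_1$ contains the ranges of $\cL_{10}$ and $(\cL_{01})^*$. Apply Lemma \ref{lem:model} to $\cS$, $K_1$ and the projection onto $F_1$. We obtain $N$, $U$ and a model
$$\cT=\begin{pmatrix}1&-\sum g_\alpha\otimes T_\alpha\\-\sum a_i\otimes T_i'&1\end{pmatrix}$$
of size $s\le C\theta n$. The two matrices
$$\begin{pmatrix}\cL_{00}&\cL_{01}\\\cL_{10}&N\end{pmatrix}\qquad\text{and}\qquad\cL'=\begin{pmatrix}\cL_{00}&\cL_{01}U\\U^T\cL_{10}&\cT\end{pmatrix}$$
have the same Schur complement $\cL_{00}-\cL_{01}N^{-1}\cL_{10}$. The first is within $1/K_1+o(1)$ of $\cL$. So its inverse, and hence the inverse of the Schur complement, has norm at most $K_1$. The block inversion formula now gives $\|\cL'^{-1}\|\le K^C$.

After reordering coordinates, $\cL'=\left(\begin{smallmatrix}1&-G'\\-\mathbf Y'&1\end{smallmatrix}\right)$, where
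$$G'=\begin{pmatrix}G_{00}&G_{01}U\\U^TG_{10}&\sum g_\alpha\otimes T_\alpha\end{pmatrix},\qquad Y'^{(i)}=\begin{pmatrix}Y^{(i)}_{00}&Y^{(i)}_{01}U\\U^TY^{(i)}_{10}&T_i'\end{pmatrix}.$$
Each $Y'^{(i)}$ has the same symmetry as $Y^{(i)}$.

\medskip\noindent\textbf{Step 4: placing the replacement in $\C^n$.}
Let $H$ consist of the $v\in F^\perp$ such that $v^TBw=w^TBv=0$ for all $w\in F\oplus F_1$ and each of the $k^2$ blocks $B\in M_n(\C)$ of $G$. Its codimension is at most $C\theta n$. For large $K$, Lemma \ref{lem:forms} and scaling give a matrix $V_1$ with columns in $H$ such that
$$\|V_1\|\le K^C,\qquad V_1^TG_\alpha V_1=T_\alpha-U^TG_\alpha U.$$
Let $V:F\oplus\C^s\to F\oplus F^\perp$ be the identity on $F$ and $U+V_1$ on $\C^s$. The definition of $H$ and \eqref{eq:G11} give $V^TGV=G'+o(1)$.

Put $Z^{(i)}=VY'^{(i)}V^T$. For $f\in F_0$ we have $V^Tf=(f,0)$ and $Y^{(i)}_{10}f=0$, so $Z^{(i)}f=Y^{(i)}f$ exactly. The first two bounds in \eqref{eq:goal} are clear. Finally,
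$$\det(1-G\mathbf Z)=\det(1-V^TGV\,\mathbf Y')=\det(\cL'+o(1)).$$
The last matrix has order at most $C\theta n$, and its inverse has norm at most $K^C$. This proves \eqref{eq:goal}.

\medskip\noindent\textbf{Step 5: conclusion.}
The polynomial $t\mapsto\det L(tZ)$ has degree at most $C\theta n$. By Fact \ref{ft:bern}, we may replace $Z$ by a scalar multiple of norm at most $1$ and lose only a further factor $K^{C\theta n}$. Now \eqref{eq:reg}, \eqref{eq:exchange} and \eqref{eq:goal} give
$$\lim_\omega\frac1n\log|\det L(Z)|\ge\ell(Q)-\df L(Y)-\e_K,$$
where $\e_K\to0$ as $K\to\infty$. Letting $K$ tend to infinity slowly enough along $\omega$ makes $\rk Z=o(n)$. Then $\ell(L(Z))=\ell(Q)$, and the lemma follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:max}}
We first record some consequences of Assumption \ref{assu}. Let $\xi$ be one of the vectors $\xi_{rs}$, and let $h$ be a polynomial of bounded degree whose largest coefficient has modulus $1$. By the Remez inequality, the set $\{|y|\le R:|h(y)|\le\e\}$ has volume at most $CR^m\e^c$ for $R\ge1$. The bounds on the density and moments then give
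\begin{equation}\label{eq:onesite}
\PP(|h(\xi)|\le\e)\le C\e^{c}.
\end{equation}
So on polynomials of bounded degree in one $\xi$, the coefficient norm and the $L^2$ and $L^8$ norms are uniformly equivalent. By tensorisation of hypercontractivity \cite[Section 3]{MOO},
\begin{equation}\label{eq:hyper}
\|p\|_8\le C\|p\|_2
\end{equation}
for polynomials of bounded degree in any number of the vectors. By Minkowski's inequality this also holds when $p$ takes values in a Hilbert space.

We shall also use the orthogonal (Hoeffding) decomposition $p=\sum_Sp_S$. Here $p_S$ depends on the vectors indexed by $S$ and has mean zero in each of them. It vanishes when $|S|>\deg p$.

\begin{lemma}\label{lem:smallball}
For every $d$ there are $c,C$ with the following property. If $p$ is a non-zero polynomial of degree at most $d$ in any number of the vectors $\xi_{rs}$, with values in a Hilbert space, then $\E|p|^{-2c}\le C(\E|p|^2)^{-c}$.
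\end{lemma}

\begin{proof}
For $h>0$ and $0<c\le a\le1$ we have
$$h^{-c}\le1-c(h-1)+C_ac\,(h-1)^2(1+h^{-a}).$$
For $h\ge1/2$ this is Taylor's formula. For $h<1/2$ it follows from $h^{-c}-1\le(c/a)h^{-a}$. Thus a positive random variable with $\E h=1$ satisfies
\begin{equation}\label{eq:neg}
\E h^{-c}\le1+C_ac\,\|h-1\|_4^2\,(1+\|h^{-a}\|_2).
\end{equation}

Label the vectors $\xi_1,\ldots,\xi_N$. Put $g=\E|p|^2$, $v=\E|p-\E p|^2$ and $\rho=v/g\le1$. Let $p_i$ be $p$ with $\xi_i$ integrated out, and let $v_i=\E|p-p_i|^2$. Then $\sum v_i\le dg$.

For $h_i=\E[\,|p|^2\mid\xi_i]/g$, \eqref{eq:onesite} gives $\E h_i^{-4a}\le C$ for a small fixed $a$. By \eqref{eq:hyper},
$$\|h_i-1\|_4\le\frac2g\,\big\||p|^2-|p_i|^2\big\|_4\le C(v_i/g)^{1/2}.$$
So \eqref{eq:neg}, with both exponents equal to $2a$, gives $\E h_i^{-2a}\le1+Cv_i/g$. The average of this bound over $i$ is at most $1+C/N$.

Fix $t\in(0,1)$, and reveal the vectors in uniformly random order until $\lfloor tN\rfloor$ remain. Let $g',v',\rho'$ refer to the resulting polynomial in the remaining vectors, and put $h=g'/g$. Iterating the previous bound gives
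$$\E h^{-2a}\le\prod_{tN<j\le N}(1+C/j)\le C_t.$$
We also have $\E h=1$, $\|h-1\|_4^2\le C\rho$ by \eqref{eq:hyper}, and $\E v'\le dtv$ by the Hoeffding decomposition. In particular $\E h^{-c}\le1+C_tc\rho$ for $c\le a$.

The Markov and Paley--Zygmund inequalities give $\PP(h<1/2)\le\min(C\rho^2,1-c_1)$, with $c_1\in(0,1)$ independent of $t$. This is at most $(1-c_1)w$, where $w=\min(1,C_1\rho)$ for a suitable $C_1\ge1$. Define $w'$ from $\rho'$ in the same way. On $\{h\ge1/2\}$ we have $h^{-c}w'\le4C_1v'/g$. On the complement we have $h^{-c}w'\le1+(c/a)h^{-a}$. By the Cauchy--Schwarz inequality,
$$\E[h^{-c}w']\le4C_1dt\rho+(1-c_1)w+C_tc\rho.$$
Since $\rho\le w$, choosing first $t$ and then $c$ small gives
$$\E\big[g'^{-c}(1+w')\big]\le g^{-c}(1+w).$$
Iterate until no vector remains. The result is $\E|p|^{-2c}\le2g^{-c}$.
\end{proof}

Put $\kappa=km$. Let $\cP_s$ be the space of polynomials in $W\in\cV_s$ spanned by products of $\kappa$ minors, $k$ from each $W^{(i)}$, the empty minor being $1$. Then $\dim\cP_s\le4^{\kappa s}$. The space is invariant under translations, and under the action $W^{(i)}\mapsto u_iW^{(i)}u_i^T$ of $u\in U(s)^m$. Along a line whose direction has rank $r$, its elements have degree at most $\kappa r$. In particular they have degree at most $2\kappa$ in the entries of one row and the matching column. Put
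$$\|p\|_*=\sup\{|p(W)|:\|W\|\le\sqrt s\}.$$
By Fact \ref{ft:bern},
\begin{equation}\label{eq:growth}
|p(W)|\le\max(1,\|W\|/\sqrt s)^{\kappa s}\,\|p\|_*.
\end{equation}

\begin{lemma}\label{lem:norm}
Let $s\ge4$ be even, and let $\Xi$ be an $s\times s$ principal block of $\sqrt nX_n$. Then $\|p\|_*\le C^s\|p(\Xi)\|_2$ for all $p\in\cP_s$.
\end{lemma}

\begin{proof}
\emph{The complex Gaussian case.} Let $\Gamma\in\cV_s$ have density proportional to $\exp(-\frac12\sum_i\Tr\Gamma^{(i)*}\Gamma^{(i)})$. We claim that
\begin{equation}\label{eq:gauss}
\|q\|_*\le C^s\|q(\Gamma)\|_2\qquad(q\in\cP_s).
\end{equation}
A finite-dimensional invariant space of functions on a compact group has a reproducing kernel whose diagonal is constant and equal to the dimension. Hence
$$\sup_u|q(u\cdot\Gamma)|^2\le4^{\kappa s}\int|q(u\cdot\Gamma)|^2\,du.$$
By the Takagi and Youla factorisations, every orbit contains a tuple whose symmetric components are diagonal and whose skew-symmetric components are direct sums of $2\times2$ blocks. The moduli of its free entries are the singular values, and the group can rotate these entries by arbitrary phases. Apply Fact \ref{ft:bern} in each of these entries, in which the degree is at most $2\kappa$. We get
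$$\sup_u|q(u\cdot\Gamma)|^2\ge\|q\|_*^2\,\Lambda^{2\kappa},\qquad\Lambda=\prod_{i,j}\min\big(1,s_j(\Gamma^{(i)})^2/s\big).$$
Since $\min(1,y)\ge ye^{-y}$, and the exponential factor only rescales the Gaussian law,
$$\E\Lambda\ge\prod_is^{-s}\,\E\Big[|\det\Gamma^{(i)}|^2e^{-\Tr\Gamma^{(i)*}\Gamma^{(i)}/s}\Big]\ge\prod_i(Cs)^{-s}\,\E|\det\Gamma^{(i)}|^2.$$
Distinct monomials in the free entries of $\Gamma$ are orthogonal. As $s$ is even, each of the $(s-1)!/2$ undirected Hamilton cycles contributes to $\det\Gamma^{(i)}$ its own monomial, with coefficient $\pm2$. So $\E\Lambda\ge C^{-s}$. Jensen's inequality and the invariance of the law of $\Gamma$ give \eqref{eq:gauss}.

\emph{The general case.} Put $q(W)=\E p(W+\Xi)\in\cP_s$. For a single vector $\xi$, consider the map $h\mapsto\E h(\cdot+\xi)$ on polynomials of degree at most $2\kappa$, from $L^2(\xi)$ to the complex Gaussian $L^2$ space. It is uniformly bounded and fixes the constants. It sends polynomials of mean zero to polynomials without constant term. Applying it to the Hoeffding decomposition of $p$, where $|S|\le\kappa s$, gives $\|q(\Gamma)\|_2\le C^s\|p(\Xi)\|_2$. By \eqref{eq:gauss},
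$$\|q\|_*\le C^s\|p(\Xi)\|_2.$$

To recover $p$ from $q$, we find for each $\xi$ an independent, uniformly bounded complex vector $\xi'$ such that $\E(\xi+\xi')^\alpha=0$ for all multi-indices with $0<|\alpha|\le2\kappa$. These equations determine bounded values $m_\alpha$ for the moments $\E\xi'^\alpha$ recursively, and the first moments are zero. They are realised by $\xi'=(Re^{\mathrm i\vartheta_j})_j$, where $R$ is a large constant and $\vartheta$ has density
$$1+2\,\mathrm{Re}\sum_{0<|\alpha|\le2\kappa}m_\alpha R^{-|\alpha|}e^{-\mathrm i\alpha\cdot\vartheta}$$
with respect to the uniform distribution on the torus.

Let $\Xi'\in\cV_s$ be formed from these vectors. Then $p(W)=\E q(W+\Xi')$. The entries of $\Xi'$ are bounded and centred, so the usual net argument gives $\PP(\|\Xi'\|>C\sqrt s+y)\le Ce^{-cy^2}$. Now \eqref{eq:growth} yields
$$\|p\|_*\le\|q\|_*\,\E\big(1+\|\Xi'\|/\sqrt s\big)^{\kappa s}\le C^s\|q\|_*.\qedhere$$
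\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:max}]
Write $f=\det L_n$, and let $s$ be the least even integer with $s\ge2\kappa\e n$. Take $Z$ as in the lemma. For $J\subset\{1,\ldots,n\}$ let $Z_J$ be $Z$ with the entries outside $J\times J$ set to zero.

For a diagonal matrix $T$, the function $f(X+TZT)$ is a polynomial of degree at most $2\rk\mathbf Z\le s$ in the entries of $T$. M\"obius inversion on $\{0,1\}^n$ gives
$$f(X+Z)=\sum_{|I|\le s}\ \sum_{J\subset I}(-1)^{|I\setminus J|}f(X+Z_J).$$
There are at most $(2en/s)^s$ terms.

For $|J|=s$ and $W\in\cV_s$ placed on $J\times J$, put $p_J(W)=f(X-X_J+W/\sqrt n)$. Write each $a_i$ as a sum of $k$ matrices of rank at most one. The expansion of a determinant in minors then shows that $p_J\in\cP_s$. By \eqref{eq:growth}, on the event $\|X\|\le C$,
\begin{equation}\label{eq:sup}
\sup_Z|f(X+Z)|\le(Cn/s)^{Cs}\max_{|J|=s}\|p_J\|_*.
\end{equation}

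Fix $J$ and condition on the entries outside $J\times J$. Then $f(X)=p_J(\Xi)$ with $\Xi=\sqrt nX_J$. Suppose $p_J\neq0$. Let $g_l$ be the conditional expectation of $|p_J(\Xi)|^2$ given the leading $l\times l$ block of $\Xi$. As a function of the $l$th row of that block, $g_l$ is the squared norm of a polynomial of degree at most $2\kappa$ with values in a Hilbert space. By Lemma \ref{lem:smallball}, the conditional expectation of $g_l^{-c}$ given the previous block is at most $Cg_{l-1}^{-c}$. Together with Lemma \ref{lem:norm},
$$\E|p_J(\Xi)|^{-2c}\le C^s\|p_J(\Xi)\|_2^{-2c}\le C^s\|p_J\|_*^{-2c}.$$
Therefore $\PP\big(\|p_J\|_*>e^{\eta n/2}|f(X)|\big)\le C^se^{-c\eta n}$. This is trivially true when $p_J=0$.

If $\e$ is small, the sum of these bounds over the $\binom ns$ sets $J$ is exponentially small in $n$, and the factor in \eqref{eq:sup} is at most $e^{\eta n/2}$. The Borel--Cantelli lemma finishes the proof.
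\end{proof}

\section{Proof of Theorem \ref{thm:fixed}}\label{sec:fixed}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Apply Theorem \ref{thm:inv} to an independent copy of $(X_n)$, with $Y=0$ and $t=1$. Integrating over the copy gives $\mu_{M_n}-\E\mu_{M_n}\to0$ almost surely.

Now take a subsequence along which $\E\mu_{M_n}\to\lambda$, so that $\mu_{M_n}\to\lambda$ almost surely. Put $\chi=\mu_x-\lambda$. We claim that
\begin{equation}\label{eq:below}
\chi\le\mu_y
\end{equation}
whenever $y$ is the limit of a substitution $Y$ along a further subsequence.

Refining the subsequence, we may assume that $(X_n,Y_n,D_n)$ converges jointly. Let $x_t$ be the limit of $P(Y_n+tX_n,D_n)$. It is a polynomial in $t$, and $x_0$ has the $*$-distribution of $y$. For $t\ne0$, Theorem \ref{thm:inv} shows that the ESD of $P(Y_n+tX_n,D_n)$ converges to $\mu_{x_t}-\chi$. A limit of positive measures is positive, so $\chi\le\mu_{x_t}$.

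Average this inequality over $|t|=r$. By Fact \ref{ft:brown}(b), the potentials of the averaged measures decrease to $U_{\mu_y}$ as $r\downarrow0$. They therefore converge locally in $L^1$, and the averaged measures converge to $\mu_y$. This proves \eqref{eq:below}.

It follows that the positive part of $\chi$ is at most $\fix$. Hence $\nu=\fix-\chi$ is positive, has the mass of $\fix$, and satisfies $\lambda=\mu_x-\fix+\nu$. Finally \eqref{eq:pot} gives $U_\nu\le U_{\fix}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) We show that $\nu\prec\mu$ with $\mu$ thin forces $\nu=\mu$. The mass of an atom at $w$ is the limit, as $r\downarrow0$, of the mean of the potential over $|z-w|=r$ divided by $\log r$. So $\nu(\{w\})\ge\mu(\{w\})$ for all $w$. Subtracting the atomic part of $\mu$ from both measures, we may assume that $\mu$ is carried by a compact set $S$ of zero area with connected complement.

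Off $S$, the function $U_\nu-U_\mu$ is subharmonic and non-positive, and its mean over every large circle is zero. By the maximum principle it vanishes off $S$. Hence it vanishes almost everywhere, and $\nu=\mu$. The special cases follow from the substitution $Y=0$.

(ii) Keep $\chi$ as above. Let $Y$ be a typical realisation of $X$, and refine the subsequence so that $(Y_n,D_n)$ converges. Let $y_t$ be the limit of $P(Y_n/t,D_n)$. Then $t^j(y_t-z)$ is a polynomial in $t$ whose value at $t=0$ has the $*$-distribution of $v$. By Fact \ref{ft:brown}(b), the mean of $\log\Delta(y_t-z)+j\log r$ over $|t|=r$ decreases to the finite constant $\log\Delta(v)$. Taking Laplacians in $z$, the averages of $\mu_{y_t}$ tend vaguely to zero. So $\chi\le0$ by \eqref{eq:below}. As $\chi$ has total mass zero, $\chi=0$.
\end{proof}

\section{Proof of Theorem \ref{thm:kalman}}\label{sec:kalman}

We enlarge the polynomial without changing its defect. For $j\ge1$ let
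$$P^{(j)}(Y)=D+\sum_{0\le i,l<j}D^iB\,Y_{il}\,CD^l,$$
where the $Y_{il}$ are unrestricted $n\times n$ matrices. In this section $C$ and $c$ denote only the matrix $C_n$ and its limit.

\begin{lemma}\label{lem:enlarge}
For almost every $z$ and all $\omega$, the polynomials $P^{(j)}$ and $D+BY_1\cdots Y_kC$ have the same $\delta_\omega(z)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:kalman}]
Take a subsequence along which $\E\mu_{M_n}\to\lambda$, and put $\chi=\mu_x-\lambda$. As in Section \ref{sec:fixed}, it is enough to prove $\chi\le\hid$.

Evaluate $P^{(j)}$ at independent normalised real Gaussian matrices. Refine the subsequence so that the result has a limit $x'$ and an almost sure LSD $\lambda'$. Lemma \ref{lem:enlarge} and \eqref{eq:pot} give $\mu_{x'}-\lambda'=\chi$. Let $b_j$ be the row $(d^ib)_{i<j}$ and $c_j$ the column $(cd^l)_{l<j}$. Every $j\times j$ matrix $y$ over the von Neumann algebra generated by $b,c,d$ is the limit of a bounded sequence, jointly with $(B_n,C_n,D_n)$. To see this, approximate $y$ in $L^2$ by $*$-polynomials and truncate the singular values. Thus \eqref{eq:below}, applied to $P^{(j)}$, gives
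$$\chi\le\mu_a\quad\text{for every }a=d+b_jyc_j.$$

We have $(1-p)b_j=0$ and $c_jp_0=0$. So $p_0$ and $p$ are invariant under $a$, and the compressions of $a$ to $p_0$ and $1-p$ are those of $d$. With $q=p-p_0$, Fact \ref{ft:brown}(c) gives
\begin{equation}\label{eq:middle}
\chi\le\hid+\mu_a^{q}.
\end{equation}

By the definitions of $p$ and $p_0$, the support projections of $qb_jb_j^*q$ and $qc_j^*c_jq$ increase to $q$ as $j\to\infty$. Let $\e>0$. Choose $j$ large, and intersect spectral projections of these two operators. This gives a projection $q_1\le q$ with $\vp(q-q_1)\le\e$ such that $q_1b_jb_j^*q_1$ and $q_1c_j^*c_jq_1$ are invertible in the corner of $q_1$. The map $y\mapsto q_1b_jyc_jq_1$ is then onto that corner.

Fix $w$ outside the support of $\mu_x$, and choose $y$ with $q_1(a-w)q_1=0$. The range projection of $q(a-w)q$ has trace at most $2\e$. By Fact \ref{ft:brown}(c), applied to the kernel of this operator, $\mu_a^q$ has mass at most $2\e$ outside $w$. The positive part of $\chi$ lies below $\mu_x$, so it does not charge $w$. Hence \eqref{eq:middle} shows that the positive part of $\chi-\hid$ has mass at most $2\e$. Let $\e\to0$.

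The last assertion of the theorem follows from the proof of Corollary \ref{cor}(i).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:enlarge}]
The values of $D+BY_1\cdots Y_kC$ at substitutions are exactly the sequences $D+BZC$ with $Z$ bounded. These are also values of $P^{(j)}$, which gives one inequality.

For the other, let $z$ satisfy $\Delta(d-z)>0$ and not be an eigenvalue of any $D_n$. By Lemma \ref{lem:transfer} with $X=0$, the infimum for $P^{(j)}$ may be taken over bounded block matrices $Y=(Y_{il})$ of rank $r=o(n)$. Put $R=C(z-D)^{-1}B$, and let $R'$ be the matrix with $(l,i)$ block $CD^l(z-D)^{-1}D^iB$. This block differs from $z^{l+i}R$ by a bounded matrix. Since the scalar matrix $(z^{l+i})$ has rank one, $s_h(R')=O(1+s_h(R))$ uniformly in $h$. Hence
$$\left|\frac{\det(z-P^{(j)}(Y))}{\det(z-D)}\right|=|\det(1-YR')|\le e^{O(r)}\prod_{h\le r}(1+s_h(R)).$$
Write the singular value decomposition as $R=\sum s_h(R)u_hv_h^*$, and put $Z=-\sum_{h\le r}v_hu_h^*$. The product above equals
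$$\det(1-ZR)=\frac{\det(z-D-BZC)}{\det(z-D)}.$$
Both $P^{(j)}(Y)$ and $D+BZC$ differ from $D$ by rank $o(n)$, so after subtracting $z$ they have the same $\ell$. Therefore $\df(D+BZC-z)\le\df(P^{(j)}(Y)-z)$.
\end{proof}

\end{document}
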